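\documentclass{article}

\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=orange]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{A Note on the Optimal Learning of Drifting Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A quantum device may apply a different channel each time it is used, and the natural object to learn is then the average of these channels.
  In dimension \(a\), the best known guarantee for learning this average to diamond distance \(\epsilon\) needs \(\widetilde O(a^6/\epsilon^2)\) uses, against \(\Theta(a^4/\epsilon^2)\) when all uses are identical.
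  This note closes the gap: for input dimension \(a\), output dimension \(b\), unknown Kraus rank \(r\) and failure probability \(\delta\), it shows that \(O(a(rb + \log\frac1\delta)/\epsilon^2)\) uses suffice, and that this is optimal whenever \(rb \ge 2a\).
\end{abstract}

\section{Overview}

Process tomography is the problem of learning a quantum channel \(\Phi\), from \(a \times a\) to \(b \times b\) matrices, by using it as few times as possible.
With \(d := ab\), the channel is described by its \(d \times d\) Choi state, \(\rho(\Phi) := \frac1a \sum_{i,j} |i\rangle\langle j| \otimes \Phi(|i\rangle\langle j|)\).
The rank \(r\) of this state is the Kraus rank, and it always satisfies \(a \le rb\).

Call \(A\) a \emph{test} if \(0 \preceq A \preceq \sigma \otimes I\) for some density matrix \(\sigma\) on \(\CC^a\).
For Hermitian \(X\), let \(\|X\|_* := a \sup_A |\tr AX|\), with the supremum over tests.\footnote{We write \(\|\cdot\|\), \(\|\cdot\|_1\) and \(\|\cdot\|_F\) for the operator, trace and Frobenius norms, and \(\tr_B\) for the partial trace over the output. Logarithms are natural, and \(C\) is an absolute constant that may change between appearances.}
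Error is measured by the diamond distance, which satisfies \citep{watrous}
\[ d_\diamond(\Phi, \Psi) := \tfrac12 \|\Phi - \Psi\|_\diamond = \|\rho(\Phi) - \rho(\Psi)\|_*. \]

A \emph{drifting device} applies a channel \(\Phi_t\) on its \(t\)-th use, and the target after \(n\) uses is \(\bar\Phi := \frac1n \sum_{t=1}^n \Phi_t\).
Nothing is assumed about the speed of the drift, and the device may keep a hidden classical record.
Formally, on use \(t\) it applies an instrument \((\Phi_t^h)_h\), a countable family of completely positive maps summing to \(\Phi_t\), and stores the outcome \(h_t\).
The instrument may depend on \(h_1, \dots, h_{t-1}\) and on any measurement outcomes the learner has obtained so far, so that \(\bar\Phi\) is in general random.
The strongest guarantee we know of for learning a time-averaged channel is the following.

\begin{theorem}[\citealp{zambrano}]\label{th:old}
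  For \(a = b\), projected least squares with single-copy measurements learns \(\bar\Phi\) to diamond distance \(\epsilon\), with high probability, from \(\widetilde O(a^6/\epsilon^2)\) uses, even if the channels \(\Phi_t\) are chosen adaptively.
\end{theorem}

When all uses are identical, joint measurements reduce this to \(O(rab/\epsilon^2)\), which is at most \(O(a^4/\epsilon^2)\) for \(a=b\) \citep{mele,chen}.
Those proofs reduce the problem to learning a single pure state or isometry from many copies, and a drifting device supplies no such copies.
Whether the rates of optimal tomography survive non-identical sources was posed as an open problem, for states, by \citet[Section 4]{depalma}.
For channels, a trace-distance answer for states would not be enough.
Passing from trace distance between Choi states to diamond distance loses a factor of \(a\), which leads back to \(a^6/\epsilon^2\).

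\paragraph{One probe per use.}
\citet{biggs} observed that a Gibbs risk can be certified at the i.i.d.\ rate from one fresh draw for each example, although the draws all have different laws.
The reason, which goes back to \citet{hoeffding}, is that the moment generating function (MGF) factorises, and the arithmetic-geometric mean inequality then replaces every factor by the average one.
We give each use of the device a fresh entangled probe, and choose a joint measurement whose matrix-valued outcome still has a factorising MGF.
The same inequality then removes the drift.

\begin{theorem}[Main Result]\label{th:new}
  There is a learner, depending only on \(a\), \(b\) and \(n\), with the following property.
  For every drifting device and every \(\delta \in (0,1)\), with probability at least \(1{-}\delta\) its output channel \(\hat\Phi\) satisfies
  \[ d_\diamond(\hat\Phi, \bar\Phi) \le C \sqrt{\frac{a\left(rb + \log\frac1\delta\right)}{n}}, \]
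  where \(r\) is the Kraus rank of \(\bar\Phi\).
  The Kraus rank of \(\hat\Phi\) is almost surely at most \(r\).
\end{theorem}

For \(a = b\) and constant \(\delta\), this improves \Cref{th:old} by a factor of at least \(a^2\).
The gain is larger for small \(r\), as when the noise consists of a few fixed error operators with drifting rates.
The factor \(a\) in front of \(\log\frac1\delta\) cannot be removed, even without drift.

\begin{theorem}[Price of confidence]\label{th:lower}
  Let \((b-1)r \ge a\), \(\epsilon \le \frac15\) and \(\delta < \frac14\).
  Suppose a learner, with arbitrary adaptivity and quantum memory, learns every fixed channel of Kraus rank at most \(r\) to diamond distance \(\epsilon\) from \(n\) uses, with probability at least \(1{-}\delta\).
  Then
  \[ n \ge \frac{a}{30\,\epsilon^2} \log\frac{1}{4\delta}. \]
\end{theorem}

Suppose that \(b \ge 2\), \(r \le ab\), \(rb \ge 2a\), and \(\epsilon\) is below an absolute constant.
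In this regime \citet{chen} show that success probability \(\frac23\) requires \(\Omega(rab/\epsilon^2)\) identical uses.
Together with \Cref{th:new,th:lower}, this shows that for \(\delta \le \frac18\) the number of uses needed is
\[ \Theta\left(\frac{a\left(rb + \log\frac1\delta\right)}{\epsilon^2}\right), \]
with or without drift.
We make no claim of optimality for \(rb < 2a\), a regime that includes unitary channels, for which faster rates are known.

The measurement itself is not new.
It is a Gaussian form of the pretty good measurement of \citet{haah}, with the number of columns chosen from the data in the manner of \citet{pelecanos}; \citet{nayak} also use a Gaussian joint measurement for identical copies.
Obtaining the optimal diamond-distance rate from Choi states is due, for identical uses, to \citet{mele}, and high-probability upper bounds in that setting are given by \citet{yoshida}.
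The contribution here is the analysis under drift and memory, together with \Cref{th:lower}.
\Cref{section:upper,section:lower} contain the two proofs.
\Cref{section:extension} treats devices with quantum memory and learners with little of it.

\section{Proof of \Cref{th:new}}\label{section:upper}

After defining the learner, we prove a version of Hoeffding's MGF comparison for its measurement (\Cref{th:mgf}), and invert this uniformly over tests (\Cref{th:inverse}).
A martingale bound (\Cref{th:record}) then deals with the hidden record.

On each use, the learner feeds the device half of a fresh maximally entangled state on \(\CC^a \otimes \CC^a\).
It keeps the other half, the \emph{reference}, together with the output, and so ends with a state on \((\CC^d)^{\otimes n}\).

Let \(\gamma_k\) be the measure on \(\CC^{d \times k}\) with density \(\pi^{-dk} e^{-\|Z\|_F^2}\).
By Wick's formula,
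\[ \Omega_k := \int (ZZ^\dagger)^{\otimes n} \, \gamma_k(\mathrm{d}Z) = \sum_{g \in S_n} k^{\operatorname{cycles}(g)} U_g, \]
where \(U_g\) permutes the tensor factors.
The coefficients are class functions, so the \(\Omega_k\) commute with each other, as well as with every \(X^{\otimes n}\).
Let \(\Pi_k\) project onto the range of \(\Omega_k\), with \(\Pi_0 := 0\).
Adding a column to \(Z\) increases \((ZZ^\dagger)^{\otimes n}\), so \(\Pi_{k-1} \preceq \Pi_k\).

By continuity, a vector in the kernel of \(\Omega_k\) is in the kernel of \((ZZ^\dagger)^{\otimes n}\) for every \(Z \in \CC^{d\times k}\).
Hence
\begin{equation}\label{eq:support}
  S^{\otimes n} \subseteq \operatorname{range} \Pi_k \quad \text{for every subspace \(S\) with } \dim S \le k,
\end{equation}
and in particular \(\Pi_d = I\).
The learner performs the measurement
\[ E(k, \mathrm{d}Z) := (\Pi_k - \Pi_{k-1})\, \Omega_k^{+}\, (ZZ^\dagger)^{\otimes n}\, \gamma_k(\mathrm{d}Z), \qquad k = 1, \dots, d, \]
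where \(\Omega_k^+\) is the pseudo-inverse, and sets \(W := ZZ^\dagger\).
This is a valid measurement, since the factors are positive and commute, and the total mass is \(\sum_k (\Pi_k - \Pi_{k-1}) = I\).

For \(X \succeq 0\) with \(T := a \tr_B X\) invertible, let \(X^\natural := (T^{-1/2} \otimes I) X (T^{-1/2} \otimes I)\).
Then \(\tr_B X^\natural = I/a\), so \(X^\natural\) is a Choi state, and it is unchanged by rescaling \(X\).
The output \(\hat\Phi\) is the channel with Choi state \(W^\natural\).
If \(\tr_B W\) is singular, the output is a fixed channel of least possible Kraus rank.
The normalisation costs little:
\begin{equation}\label{eq:normalise}
  \|T - I\| \le \eta < 1 \implies \|X^\natural - X\|_* \le 3\eta.
\end{equation}
To see this, write \(X^\natural = YY^\dagger\), so that \(X = Y'Y'^\dagger\) with \(Y' = (T^{1/2} \otimes I)Y\).
For a test \(A \preceq \sigma \otimes I\),
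\[ a\|A^{1/2}(Y' - Y)\|_F^2 \le \tr \sigma (T^{1/2} - I)^2 \le \eta^2. \]
Thus \(\sqrt{a \tr AX}\) is within \(\eta\) of \(\sqrt{a \tr AX^\natural} \le 1\), and their squares differ by at most \(\eta(2+\eta)\).

\begin{theorem}[Hoeffding comparison]\label{th:mgf}
  Let \(H \prec I\) be Hermitian and \(M := (I-H)^{-1}\). Then
  \begin{equation}\label{eq:identity}
    \sum_{k=1}^d \int \det(I-H)^k\, e^{\tr HW}\, E(k, \mathrm{d}Z) = M^{\otimes n}.
  \end{equation}
  If the measured state is \(\tau_1 \otimes \dots \otimes \tau_n\), with average \(\bar\tau := \frac1n\sum_t \tau_t\), then
  \begin{equation}\label{eq:amgm}
    \E\left[\det(I-H)^k\, e^{\tr HW}\right] = \prod_{t=1}^n \tr \tau_t M \le (\tr \bar\tau M)^n.
  \end{equation}
  Suppose also that every \(\tau_t\) is supported in a subspace of dimension \(r\), with projector \(P\).
  Then \(k \le r\) almost surely, and given \(k\), the matrix \((I-P)Z\) has the law of \((I-P)G\) with \(G \sim \gamma_k\).
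\end{theorem}

\begin{proof}
  The measure \(\det(I-H)^k e^{\tr HZZ^\dagger} \gamma_k(\mathrm{d}Z)\) is the law of \(M^{1/2} G\) for \(G \sim \gamma_k\).
  The \(k\)-th term of \eqref{eq:identity} is therefore
  \[ (\Pi_k - \Pi_{k-1})\, \Omega_k^+\, (M^{1/2})^{\otimes n}\, \Omega_k\, (M^{1/2})^{\otimes n} = (\Pi_k - \Pi_{k-1})\, M^{\otimes n}, \]
  and these terms sum to \(M^{\otimes n}\).
  Taking the trace against the product state gives the equality in \eqref{eq:amgm}.
  The inequality compares the geometric and arithmetic means of the positive numbers \(\tr \tau_t M\).

  Outcomes with \(k > r\) have probability zero by \eqref{eq:support}.
  The state is unchanged by conjugation with \(P^{\otimes n}\), which commutes with \((\Pi_k - \Pi_{k-1})\Omega_k^+\).
  So the density of the outcome with respect to \(\gamma_k\) depends on \(Z\) only through \(PZ\), and under \(\gamma_k\) this is independent of \((I-P)Z\).
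\end{proof}

For the diamond distance, the inversion must hold for all tests at once, and must charge a test only in proportion to its trace.
We obtain this from a PAC-Bayes change of measure, in the style used for random matrices by \citet{catoni} and \citet{zhivotovskiy}.

\begin{theorem}[Uniform inverse]\label{th:inverse}
  Let \(X\) and \(N \succeq 0\) be random Hermitian \(r \times r\) matrices such that, for every fixed Hermitian \(H\) with \(\|H\| \le \frac14\),
  \begin{equation}\label{eq:condition}
    \E \exp\left(\tr HX - 4 \tr H^2 N - 2r\|H\|_1\right) \le 1.
  \end{equation}
  Put \(\nu := 0\) if \(N\) is deterministic, and \(\nu := \frac1r \tr N\) otherwise.
  For any \(\lambda \in (0,1]\) and \(\delta \in (0,1)\), with probability at least \(1{-}\delta\), every \(0 \preceq A \preceq I\) satisfies
  \[ |\tr AX| \le 100\left( \lambda \left(\tr AN + \nu \tr A\right) + \frac{r \tr A + \log\frac1\delta}{\lambda} \right). \]
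\end{theorem}

\begin{proof}
  Write \(L := \log\frac1\delta\).
  Any such \(A\) is the integral over \(s \in [0,1]\) of its spectral projectors onto \((s,1]\), and the claimed bound is affine in \(A\).
  It therefore suffices to treat projectors \(Q = UU^\dagger\), where \(U \in \CC^{r \times j}\) is an isometry and \(1 \le j \le r\).

  For each \(j\), fix a deterministic symmetric convex body \(K_j\) inside the operator-norm unit ball of \(\CC^{r \times j}\).
  The prior draws \(B, B'\) independently and uniformly from \(2K_j\), and we put
  \[ H := \pm\tfrac{\lambda}{32}\left(BB'^\dagger + B'B^\dagger\right). \]
  This matrix has rank at most \(2j\), and
  \[ \|H\| \le \tfrac14, \qquad 2r\|H\|_1 \le rj, \qquad \tr H^2N = \|HN^{1/2}\|_F^2 \le \tfrac{\lambda^2}{128}\left(\tr BB^\dagger N + \tr B'B'^\dagger N\right). \]
  By Markov's inequality and a union bound, the following holds with probability at least \(1{-}\delta\): for all \(j\) and both signs, the prior average of the exponential in \eqref{eq:condition} is at most \(2^{j+1}/\delta\).
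  We work on this event.

  For \(B_0 \in K_j\), take the posterior \(B = B_0 + \xi\), \(B' = B_0 + \xi'\), with \(\xi, \xi'\) independent and uniform on \(K_j\).
  Since \(B_0 + K_j \subseteq 2K_j\) and the real dimension is \(2rj\), its KL divergence from the prior is \(4rj \log 2\).
  The posterior mean of \(H\) is \(\pm\frac{\lambda}{16} B_0B_0^\dagger\).
  The Donsker--Varadhan inequality, with \(rj + 4rj\log 2 + (j+1)\log 2 \le 6rj\), gives
  \begin{equation}\label{eq:dv}
    |\tr B_0B_0^\dagger X| \le \lambda\left(\tr B_0B_0^\dagger N + \E_\xi \tr \xi\xi^\dagger N\right) + \frac{96\,rj + 16L}{\lambda}
    \qquad \text{for all } B_0 \in K_j.
  \end{equation}

  For random \(N\), let \(K_j\) be the whole unit ball.
  By unitary invariance \(\E_\xi\, \xi\xi^\dagger\) is a multiple of the identity, and its trace is at most \(j\).
  Thus \(\E_\xi \tr \xi\xi^\dagger N \le \nu j\), and \(B_0 = U\) gives the claim.

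  For deterministic \(N\), let \(v_j := (rj + L)/\lambda^2\) and \(K_j := \{B : \|B\| \le 1,\ \tr BB^\dagger N \le v_j\}\).
  Take \(B_0 = \theta U\) with \(\theta^2 = v_j / \max\{v_j, \tr QN\}\).
  Then \eqref{eq:dv} gives \(\theta^2 |\tr QX| \le 98\lambda v_j\), so that \(|\tr QX| \le 98\lambda(v_j + \tr QN)\).
\end{proof}

The last ingredient is a matrix Chernoff bound in which the confidence term is not multiplied by \(\tr A\).
It uses a consequence of Lieb's concavity theorem \citep[Corollary 3.3]{tropp}: for a fixed Hermitian \(H\) and a bounded random Hermitian \(Y\),
\begin{equation}\label{eq:lieb}
  \E \tr \exp(H + Y) \le \tr \exp\left(H + \log \E e^Y\right).
\end{equation}

\begin{theorem}[Hidden record]\label{th:record}
  Let \(\tau_1, \dots, \tau_n\) be an adapted sequence of random \(d \times d\) density matrices, and let \(\rho_t\) be the conditional mean of \(\tau_t\) given the past.
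  Put \(\tilde N := \sum_t \tau_t\) and \(N := \sum_t \rho_t\).
  For any \(\lambda \in (0,1]\) and \(\delta \in (0,1)\), with probability at least \(1{-}\delta\), every \(0 \preceq A \preceq I\) satisfies
  \[ |\tr A(\tilde N - N)| \le \lambda \tr AN + \frac{(\log d) \tr A + \log\frac{2e}{\delta}}{\lambda}. \]
\end{theorem}

\begin{proof}
  For Hermitian \(X\), let \(\Gamma(X)\) act on the exterior algebra of \(\CC^d\) by
  \[ \Gamma(X)(v_1 \wedge \dots \wedge v_j) := \sum_{i=1}^j v_1 \wedge \dots \wedge Xv_i \wedge \dots \wedge v_j. \]
  The map \(\Gamma\) is linear, and \(\Gamma(X)\) is Hermitian, with eigenvalues the subset sums of those of \(X\).
  So \(\tr e^{\Gamma(X)} = \det(I + e^X)\) and \(0 \preceq \Gamma(\tau_t) \preceq I\).

  Let \(\theta = \pm\lambda\).
  Convexity of the exponential on \([0,1]\), operator monotonicity of the logarithm, and \(\log(1+x) \le x\) give
  \[ \log \E\big[e^{\theta\Gamma(\tau_t)} \mid \text{past}\big] \preceq (e^\theta - 1)\,\Gamma(\rho_t). \]
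  Define \(X_t := \sum_{s \le t} (\theta\tau_s - (e^\theta - 1)\rho_s) - (\log d) I\).
  By \eqref{eq:lieb} and monotonicity of the trace exponential, \(\det(I + e^{X_t})\) is a supermartingale.
  Its initial value is \((1 + 1/d)^d \le e\).
  Hence with probability at least \(1{-}\delta\), for both signs and all \(0 \preceq A \preceq I\),
  \[ \tr AX_n \le \tr (X_n)_+ \le \log\det(I + e^{X_n}) \le \log\tfrac{2e}{\delta}. \]
  The claim follows on using \(e^\theta - 1 \le \theta + \theta^2\) and dividing by \(\lambda\).
\end{proof}

\begin{proof}[Proof of \Cref{th:new}]
  Put \(m := n/a\), \(L := \log\frac1\delta\) and \(N := n\rho(\bar\Phi)\).
  Let \(P\) project onto the support of \(N\), which has dimension \(r\).
  Define \(\lambda_r := \sqrt{(rb + L)/m}\), so that \((rb+L)/\lambda_r = \lambda_r m\).
  The error bound is trivial when \(\lambda_r > 1\), so we consider only records with \(\lambda_r \le 1\).
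  Every test \(A\) satisfies
  \begin{equation}\label{eq:test}
    0 \preceq PAP \preceq I, \qquad \tr PAP \le \min\{b, r\}, \qquad \tr AN \le m.
  \end{equation}

  Given the full record \(h_1, \dots, h_n\), the learner holds the product state \(\bigotimes_t \tau_t\), where \(\tau_t\) is the normalisation of \(\rho(\Phi_t^{h_t})\).
  Given the past, \(h_t\) has probability \(\tr \rho(\Phi_t^{h_t})\), so the conditional mean of \(\tau_t\) is \(\rho(\Phi_t)\).
  Each \(\tau_t\) is supported in the range of \(P\), so the claim about the Kraus rank follows from \Cref{th:mgf}.
  With \(\tilde N := \sum_t \tau_t\), we bound the three terms of
  \[ W - N = (\tilde N - N) + (PWP - \tilde N) + (W - PWP). \]

  \emph{The record.}
  For each possible value of \(r\), apply \Cref{th:record} with \(\lambda_r\) and failure probability \(2^{-r}\delta/3\).
  Since \(d \le rb^2\), we have \(\min\{b,r\}\log d \le b\log r + 2r\log b \le 3rb\).
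  Applying the conclusion to \(PAP\) and using \eqref{eq:test}, with probability at least \(1 - \delta/3\) all tests satisfy
  \[ |\tr A(\tilde N - N)| \le C\lambda_r m, \qquad \text{and so} \qquad \tr A\tilde N \le Cm. \]
  From now on we condition on such a record, which fixes \(P\), \(r\) and \(\tilde N\).

  \emph{Inside the support.}
  Let \(H = PHP\) with \(\|H\| \le \frac14\).
  Then \(M \preceq I + H + 2H^2\), so the right side of \eqref{eq:amgm} is at most \(\exp(\tr H\tilde N + 2\tr H^2\tilde N)\).
  Also \(\det(I-H)^k \ge e^{-2r\|H\|_1}\), because \(k \le r\).
  Thus \eqref{eq:condition} holds on the range of \(P\), for \(X = PWP - \tilde N\) and the deterministic matrix \(\tilde N\).
  By \Cref{th:inverse} and \eqref{eq:test}, with probability at least \(1 - \delta/3\) all tests satisfy
  \[ |\tr A(PWP - \tilde N)| \le C\lambda_r m, \qquad \text{and so} \qquad \tr APWP \le Cm. \]

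  \emph{Outside the support.}
  Let \(Z_\perp := (I-P)Z\).
  For a \(d \times k\) matrix \(Y\), let \(Y^\flat\) be its rearrangement into an \(a \times bk\) matrix, so that \(\tr_B YY^\dagger = Y^\flat (Y^{\flat})^\dagger\).
  Every test satisfies \(\tr AZ_\perp Z_\perp^\dagger \le \|Z_\perp^\flat\|^2\).

  Given \(k\), \Cref{th:mgf} says that \(Z_\perp\) is distributed as \((I-P)G\).
  Adding the independent centred matrix \(PG\) can only increase an expected norm.
  A real standard Gaussian \(p \times q\) matrix has expected norm at most \(\sqrt p + \sqrt q\) \citep{davidson}, so
  \[ \E\big[\|Z_\perp^\flat\| \mid k\big] \le \E\|G^\flat\| \le \sqrt2\,(\sqrt a + \sqrt{bk}) \le C\sqrt{rb}. \]
  This norm is a \(1\)-Lipschitz function of \(G\).
  Gaussian concentration therefore gives \(\|Z_\perp^\flat\|^2 \le C(rb + L) = C\lambda_r^2 m\) with probability at least \(1 - \delta/3\).
  Expanding \(Z = PZ + Z_\perp\) and using Cauchy--Schwarz,
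  \[ |\tr A(W - PWP)| \le 2\sqrt{\tr APWP \cdot \tr AZ_\perp Z_\perp^\dagger} + \tr AZ_\perp Z_\perp^\dagger \le C\lambda_r m. \]

  Adding the three bounds, \(\eta := \|W/n - \rho(\bar\Phi)\|_* \le C\lambda_r\) with probability at least \(1{-}\delta\).
  The tests \(\sigma \otimes I\) show that \(\|a\tr_B(W/n) - I\| \le \eta\).
  If \(\eta < 1\), then \eqref{eq:normalise} gives \(d_\diamond(\hat\Phi, \bar\Phi) \le 4\eta\), and otherwise this inequality is trivial.
\end{proof}

\section{Proof of \Cref{th:lower}}\label{section:lower}

We perturb the channel on one of \(a\) basis inputs, and show that the learner must spend query weight \(\Omega(\epsilon^{-2}\log\frac1{4\delta})\) on each of them.
Query weights come from \citet{bennett}, and the passage to a damped, non-unitary oracle is in the spirit of \citet{regev}.
The dependence on \(\delta\) comes from making the damping parameter complex.

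\begin{proof}
  Since \((b-1)r \ge a\), there are distinct pairs \((\beta_j, e_j) \in \{1, \dots, b-1\} \times \{1, \dots, r\}\) for \(j = 1, \dots, a\).
  Define maps from \(\CC^a\) to \(\CC^b \otimes \CC^r\) by
  \begin{gather*}
    V := \sum_j |\beta_j, e_j\rangle\langle j|, \qquad V_j(z) := V\big(I - (1-z)|j\rangle\langle j|\big), \\
    V_{j,\theta,\phi} := V_j(\cos\theta) + e^{i\phi}\sin\theta\, |b, e_j\rangle\langle j|.
  \end{gather*}
  Both \(V\) and \(V_{j,\theta,\phi}\) are isometries, and tracing out \(\CC^r\) gives channels of Kraus rank at most \(r\).
  On input \(|j\rangle\), these channels output pure states at trace distance \(\sin\theta\).
  Let \(\theta_0 := \arcsin 3\epsilon\).
  For \(\theta \in [\theta_0, \frac\pi2]\) the learner can therefore distinguish the two channels, with both error probabilities at most \(\delta\).

  Purify the learner, so that it is a sequence of isometries interleaved with \(n\) queries, followed by a measurement.
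  Let \(\psi\), \(\psi_j(z)\) and \(\psi_{j,\theta,\phi}\) be the final vectors when the queries are answered by \(V\), \(V_j(z)\) and \(V_{j,\theta,\phi}\) respectively.
  Distinguishability implies \(|\langle \psi, \psi_{j,\theta,\phi}\rangle| \le 2\sqrt\delta\) for \(\theta \in [\theta_0, \frac\pi2]\).
  The vector \(\psi_{j,\theta,\phi}\) is a polynomial in \(e^{i\phi}\) with constant term \(\psi_j(\cos\theta)\).
  Averaging over \(\phi\), the polynomial \(f_j(z) := \langle \psi, \psi_j(z)\rangle\) satisfies
  \[ |f_j(z)| \le 2\sqrt\delta \qquad \text{for } z \in [0, \cos\theta_0]. \]
  Also \(f_j(1) = 1\), and \(|f_j(z)| \le 1\) for \(|z| \le 1\), since \(V_j(z)\) is then a contraction.

  By the product rule, \(f_j'(1)\) equals the query weight \(q_j\).
  This is the sum, over the \(n\) queries in the run with \(V\), of the probability that the input register is in state \(|j\rangle\).
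  In particular \(\sum_j q_j = n\).

  Let \(w := -\log\cos\theta_0 = -\frac12\log(1 - 9\epsilon^2) \le 9\epsilon^2\), and consider \(F(\zeta) := f_j(e^{-w\sin\zeta})\) on the strip \(0 \le \operatorname{Re}\zeta \le \frac\pi2\).
  There \(\operatorname{Re}\sin\zeta \ge 0\), so \(|F| \le 1\).
  On the right-hand edge \(\sin\zeta\) is real and at least \(1\), so \(|F| \le 2\sqrt\delta\).
  Hadamard's three-lines theorem gives \(|F(x)| \le (4\delta)^{x/\pi}\) for \(x \in [0, \frac\pi2]\).
  Since \(F(x) = 1 - wq_jx + O(x^2)\), letting \(x \downarrow 0\) shows that \(wq_j \ge \frac1\pi\log\frac1{4\delta}\).
  Summing over \(j\) and using \(9\pi \le 30\) gives the result.
\end{proof}

\section{Held-Out Uses and Small Memories}\label{section:extension}

If the device carries \emph{quantum} memory between uses, there is no sequence \(\Phi_t\) to average.
The estimate can still be judged on held-out uses, as in the framework of \citet{fawzi} for states, whose general reduction has a polynomial overhead.
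Since \eqref{eq:identity} is an operator identity, it also applies to entangled states, and here the overhead is a constant.

Probe all \(n\) uses as before, draw a uniformly random subset \(J \subseteq \{1, \dots, n\}\), and run the learner on the reference-output pairs in \(J\) only (with \(W = 0\) and \(k=0\) if \(J\) is empty).
Let \(\rho'\) be the average of the marginal states of the remaining pairs, conditional on \(J\) and on the outcome \((k, Z)\).

\begin{theorem}[Held-Out Bound]\label{th:heldout}
  There is an absolute constant \(C_0\) such that the following holds for every device with arbitrary quantum memory and all \(\epsilon, \delta \in (0,1)\).
  If \(n \ge C_0\left(a^2b^2 + a\log\frac1\delta\right)/\epsilon^2\), then with probability at least \(1{-}\delta\),
  \[ \|\rho(\hat\Phi) - \rho'\|_* \le \epsilon. \]
\end{theorem}

\begin{proof}
  Let \(\varrho\) be the state of all \(n\) pairs, and \(\omega\) the conditional state of the \(n' := n - |J|\) held-out pairs.
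  Put \(N := n'\rho'\), \(m := n/a\) and \(\lambda := \sqrt{(db + \log\frac1\delta)/m} \le \epsilon/\sqrt{C_0}\).
  For any Hermitian \(D\) on \(\CC^d\), Jensen's inequality gives
  \begin{equation}\label{eq:jensen}
    e^{\tr DN} \le \tr \omega\, (e^D)^{\otimes n'}.
  \end{equation}

  First take \(D = H \otimes I\), with \(H\) acting on the reference and \(\|H\| \le \frac14\).
  Before conditioning on the outcome, the references are jointly maximally mixed, so
  \[ \E\big[e^{\tr (H \tr_B N)} \mid J\big] \le \left(\tfrac1a \tr e^H\right)^{n'} \le \exp\left(\tfrac{n'}{a}(\tr H + \tr H^2)\right). \]
  Thus \eqref{eq:condition} holds in dimension \(a\), for \(X = \tr_B N - \frac{n'}{a}I\) and the deterministic matrix \(mI\).
  Applying \Cref{th:inverse} with \(A\) ranging over density matrices, with probability at least \(1 - \delta/3\),
  \begin{equation}\label{eq:marginal}
    \|\tr_B N - \tfrac{n'}{a} I\| \le C\lambda m.
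  \end{equation}
  In particular \(\tr AN \le Cm\) for all tests.

  Next let \(H\) act on \(\CC^d\) with \(\|H\| \le \frac14\), and take \(D = \log(2I - M)\), where \(M = (I-H)^{-1}\).
  By \eqref{eq:jensen} and \eqref{eq:identity},
  \[ \E\left[\det(I-H)^k e^{\tr HW + \tr DN}\right] \le \E_J \tr \varrho\left(M^{\otimes J} \otimes (2I - M)^{\otimes J^c}\right) = 1, \]
  since averaging over \(J\) turns each tensor factor into \(I\).
  For \(|x| \le \frac14\) and \(y = x/(1-x)\), we have \(\log(1-y) \ge -y-y^2 \ge -x-4x^2\).
  So \(D \succeq -H - 4H^2\), and \eqref{eq:condition} holds in dimension \(d\), for \(X = W - N\) and the random matrix \(N\).

  For a test, \(\nu \tr A \le nb/d = m\).
  By \Cref{th:inverse}, outside a further event of probability \(\delta/3\), all tests satisfy \(|\tr A(W - N)| \le C\lambda m\).
  Finally, \(n' \ge n/4\) except with probability \(e^{-n/8} \le \delta/3\).
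  Then \(\|W/n' - \rho'\|_* \le C\lambda\), and with \eqref{eq:marginal} also \(\|a\tr_B(W/n') - I\| \le C\lambda\).
  For \(C_0\) large enough, the claim follows from \eqref{eq:normalise}.
\end{proof}

To interpret this, replace the probe at one random held-out use by any other pure input, followed by a two-outcome measurement.
This experiment corresponds to a test \(A \preceq \sigma \otimes I\), and the change of input is an operator on the reference alone, which commutes with the device.
Given \(J\) and \((k,Z)\), it therefore accepts with probability \(\tr A\rho' / \tr (\sigma \otimes I)\rho'\).
Whenever the conclusion of \Cref{th:heldout} holds, this is within \(2\epsilon/(1-\epsilon)\) of the prediction of \(\hat\Phi\), for all such experiments at once.

Returning to drifting devices, the learner need not store all \(n\) pairs.
It can measure them in blocks, even though the device may then react to the outcomes.

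\begin{theorem}[Block Bound]\label{th:block}
  Let \(s\) divide \(n\), and put \(\kappa := 1 + d\min\{1, d/s\}\).
  There is a learner storing at most \(s\) pairs at a time such that, for every drifting device, with probability at least \(1{-}\delta\),
  \[ d_\diamond(\hat\Phi, \bar\Phi) \le C\sqrt{\frac{\kappa\left(a^2b^2 + a\log\frac1\delta\right)}{n}}. \]
\end{theorem}

\begin{proof}
  Measure each block of \(s\) pairs as in \Cref{section:upper}.
  Let \(W\) be the sum of the matrices \(ZZ^\dagger\), and \(R\) the sum of the outcomes \(k\).
  Each \(k\) is at most \(\min\{d,s\}\), because by \eqref{eq:support} the range of \(\Pi_s\) contains every product vector of length \(s\).
  Hence \(1 + Rd/n \le \kappa\).

  Apply the equality in \eqref{eq:amgm} block by block, conditionally on the record up to the end of that block.
  Since \(\tr \tau_tM\) has conditional mean \(\tr \rho(\Phi_t)M\), this gives
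  \[ \E\left[\frac{\det(I-H)^R\, e^{\tr HW}}{\prod_t \tr \rho(\Phi_t)M}\right] = 1. \]
  Let \(N := n\rho(\bar\Phi)\) and \(\|H\| \le \frac14\).
  As before, the denominator is at most \(\exp(\tr HN + 2\tr H^2N)\).
  Also \(\log\det(I-H) \ge -\tr H - \tr H^2\).
  So \eqref{eq:condition} holds in dimension \(d\), for \(X = W - RI - N\) and the random matrix \(N + RI\).

  With \(m := n/a\), \Cref{th:inverse} bounds \(|\tr AX|\) over all tests by \(100(2\lambda\kappa m + (db + \log\frac1\delta)/\lambda)\).
  Choose \(\lambda^2 = (db + \log\frac1\delta)/(\kappa m)\); if this exceeds one, the claim is trivial.
  The learner outputs a channel whose Choi state is nearest to \((W - RI)/n\) in \(\|\cdot\|_*\), which at most doubles the error.
\end{proof}

Blocks of \(d^2\) pairs thus attain the full-rank rate of \Cref{th:new}, however small \(\epsilon\) is.
At the other extreme, taking \(s = 1\), \(a = b\) and constant \(\delta\) gives the rate of \Cref{th:old} without its logarithmic factors.

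{\small
\begin{thebibliography}{99}

\bibitem[Bennett et~al.(1997)]{bennett}
C.~H. Bennett, E.~Bernstein, G.~Brassard and U.~Vazirani.
Strengths and weaknesses of quantum computing.
\emph{SIAM Journal on Computing}, 26(5), 1997.

\bibitem[Biggs(2022)]{biggs}
F.~Biggs.
A note on the efficient evaluation of PAC-Bayes bounds.
arXiv preprint, 2022.

\bibitem[Catoni and Giulini(2017)]{catoni}
O.~Catoni and I.~Giulini.
Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression.
arXiv:1712.02747, 2017.

\bibitem[Chen et~al.(2026)]{chen}
K.~Chen, F.~Girardi, A.~Oufkir, N.~Yu and Z.~Zhang.
Quantum channel tomography: optimal bounds and a Heisenberg-to-classical phase transition.
arXiv:2604.17369, 2026.

\bibitem[Davidson and Szarek(2001)]{davidson}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, volume~1, 2001.

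\bibitem[De~Palma et~al.(2025)]{depalma}
G.~De~Palma, M.~Fanizza, C.~Mowry and R.~O'Donnell.
Non-iid hypothesis testing: from classical to quantum.
arXiv:2510.06147, 2025.

\bibitem[Fawzi et~al.(2024)]{fawzi}
O.~Fawzi, R.~Kueng, D.~Markham and A.~Oufkir.
Learning properties of quantum states without the IID assumption.
\emph{Nature Communications}, 15, 2024.

\bibitem[Haah et~al.(2017)]{haah}
J.~Haah, A.~W. Harrow, Z.~Ji, X.~Wu and N.~Yu.
Sample-optimal tomography of quantum states.
\emph{IEEE Transactions on Information Theory}, 63(9), 2017.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301), 1963.

\bibitem[Mele and Bittel(2025)]{mele}
A.~A. Mele and L.~Bittel.
Optimal learning of quantum channels in diamond distance.
arXiv preprint, 2025.

\bibitem[Nayak and Zhou(2026)]{nayak}
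A.~Nayak and X.~Zhou.
Optimal low-rank quantum state tomography with bounded-sample joint measurements.
arXiv:2609.10514, 2026.

\bibitem[Pelecanos et~al.(2025)]{pelecanos}
A.~Pelecanos, J.~Spilecki, E.~Tang and J.~Wright.
Mixed state tomography reduces to pure state tomography.
arXiv preprint, 2025.

\bibitem[Regev and Schiff(2008)]{regev}
O.~Regev and L.~Schiff.
Impossibility of a quantum speed-up with a faulty oracle.
In \emph{ICALP}, 2008.

\bibitem[Tropp(2012)]{tropp}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12(4), 2012.

\bibitem[Watrous(2009)]{watrous}
J.~Watrous.
Semidefinite programs for completely bounded norms.
\emph{Theory of Computing}, 5, 2009.

\bibitem[Yoshida et~al.(2026)]{yoshida}
S.~Yoshida, K.~Okigami, P.~M. Posta and D.~Grinko.
Optimal learning of covariant quantum states and channels.
arXiv:2609.39280, 2026.

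\bibitem[Zambrano(2026)]{zambrano}
L.~Zambrano.
Quantum tomography for non-iid sources.
arXiv:2602.22057, 2026.

\bibitem[Zhivotovskiy(2024)]{zhivotovskiy}
N.~Zhivotovskiy.
Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle.
\emph{Electronic Journal of Probability}, 29, 2024.

\end{thebibliography}
}

\end{document}
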